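# A Note on Regression Estimators with Exponentially Small Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Take the Gaussian linear model with a fixed number of parameters, and let $k\le 1/n$. We ask for an equivariant estimator which, with probability tending to one, cannot be moved by more than $k$ by replacing $m$ of the $n$ observations. Such an estimator exists if and only if $m^2\log(1/k)=o(n)$. Thus, on most samples, the effect of the worst single outlier can be brought down to $e^{-L}$ for any $L=o(n)$. The estimator constructed has asymptotic breakdown 50%, and for $\log(1/k)\ge\log^9n$ it is asymptotically equivalent to least squares.

## 1. Introduction

Consider the Gaussian regression model

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,$$

where $\beta\in\Re^p$ and $p$ is fixed. The $e_i$ and the coordinates of the $x_i$ are independent $N(0,1)$ variables, except that the first coordinate may be identically 1. The location model is therefore included. Write $z_i=(x_i^T,y_i)^T$ and $D=(z_1,\dots,z_n)$, and let $\operatorname{dist}(D,D')$ be the number of places in which two samples differ. Only samples whose $x_i$ span $\Re^p$ are considered.

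The $m$-sensitivity of an estimator $b$ is

$$S_m=\sup_{\operatorname{dist}(D,D')\le m}\|b(D')-b(D)\|. \tag{1.1}$$

The finite sample breakdown of Donoho and Huber (1983) is the least $m/n$ with $S_m=\infty$. We call $b$ *equivariant* if replacing each $(x_i,y_i)$ by $(A^Tx_i,\ ay_i+x_i^Tv)$ changes $b$ to $A^{-1}(ab+v)$, for nonsingular $A$ and $a\ne0$. The case $A=I$, $a=1$ is *regression equivariance*.

Oldford (1983) showed that high breakdown may mean very little, by obtaining it from an estimator that is hardly different from least squares. He pointed to two finer measures. One is the effect $S_1$ of a single observation. The other is the function $\epsilon^*(k)$, the least $m/n$ with $S_m>k$. Ke and Avella Medina (2026) have recently studied $\epsilon^*(k)$ and $S_m$ for M-estimators.

Can these finer measures be defeated too? If regression equivariance is given up, as it is by Oldford's estimator, this is easy. Rounding a bounded-influence estimator to a suitable grid makes $S_1=0$ for most samples. Such rounding underlies replicable algorithms [Impagliazzo et al. (1982 notwithstanding, see 2022)], whose limits have been related to isoperimetry [Hopkins et al. (2024)].

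Equivariance forbids a fixed grid, and the order $m/n$ then looks like a floor. It is the order suggested by the influence function [Hampel (1974)]. Iverson et al. (2026) prove that the root mean square of $S_m$ is at least of this order, at some parameter value, for every rate-optimal estimator of a Gaussian mean. They give a high probability upper bound that matches their lower bound up to logarithms.

This note shows that for typical samples the floor is very much lower, and locates it. For $k\le1/n$ put

$$L=\log(1/k),\qquad t=m\sqrt{L/n}. \tag{1.2}$$

We prove that an equivariant estimator with $P(S_m\le k)\to1$ exists if and only if $t\to0$. When $t$ has a positive finite limit, $m\to\infty$ and $L/\log n\to\infty$, we find the logarithm of the best attainable probability to within a factor $2\sqrt{1+1/p}$. One randomized estimator, asymptotically equivalent to least squares, attains the best order of $\epsilon^*(k)$ for all $\log^9n\le L\le n$.

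Throughout, $n$ is large, $[a]$ is the integer part of $a$, and $c$ and $C$ are positive constants depending only on $p$. By equivariance we take $\beta=0$. Estimators are Borel functions, so $S_m$ is measurable for the completed measure. Those constructed below are Borel because the sets defining them are countable unions of semialgebraic sets.

## 2. The Estimator

We start from a preliminary fit. Let

$$O_i=\sup_{u\neq0}\ |u^Tz_i|\,/\operatorname{med}_j|u^Tz_j|\qquad(0/0=0)$$

be an uncentred form of the outlyingness of Stahel (1981) and Donoho (1982). Retain the observations with $O_i\le\max(\log n,\operatorname{med}_jO_j)$, or all observations if these do not determine a fit. Let $b^\circ$ be least squares on the retained observations, and let $n(s^\circ)^2$ be their residual sum of squares.

A coefficient vector $b$ and a scale $s\ne0$, of either sign, are coded by $\theta=(-b^T,1)^T/s$. Then $z_i^T\theta$ is a standardized residual. Let $N(D)$ be the set of $\theta$ with

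$$\big||s|-s^\circ\big|\le s^\circ/n^2,\qquad |x_i^T(b-b^\circ)|\le s^\circ/n^2\quad\text{for all }i.$$

As in the inverse sensitivity mechanism of Asi and Duchi (2020), put

$$d(\theta,D)=\min\{\operatorname{dist}(D,D'):\theta\in N(D')\}.$$

Fix $k\le 1/n$, and set $K=(p+3)^2$, $\eta=kn^{-K-6}$ and $M=n^{2/3}$. Cut the residual axis into cells of length $\eta$, and give cell $j$ an independent fair sign $\sigma_j=\pm1$. The signs are drawn once, independently of the data, and may be known to whoever replaces observations. The set of occupied cells and its score are

$$V(\theta,D)=\{[z_i^T\theta/\eta]:1\le i\le n\},\qquad W(\theta,D)=\sum_{j\in V(\theta,D)}\sigma_j .$$

We maximize

$$Q(\theta,D)=W(\theta,D)-d(\theta,D)/\log n\qquad\text{subject to } d(\theta,D)\le M. \tag{2.1}$$

The estimator $b^*(D)$ is the centroid of the closed convex hull of the maximizing values of $b$, taken within its affine hull. If the set of maximizing pairs $(b,s)$ is empty or unbounded, put $b^*=b^\circ$.

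The idea is that one replacement changes $Q$ by little more than 2 at every $\theta$. The best fit usually leads all appreciably different fits by about $\sqrt{n/L}$.

We use the following properties of $D$.

A1. $\|z_i\|\le\log n$ for all $i$, and any $p+1$ of the $z_i$ form a matrix with smallest singular value at least $n^{-K}$.

A2. For any disjoint lists $I,J$ of $2p+2$ distinct indices each, $y_I$ is at distance at least $n^{-K}$ from the column space of $(X_I,X_J,y_J)$.

A3. $b^\circ(D)$ is the least squares estimate $b_{LS}$. If $\operatorname{dist}(D,D')=r\le2M$, then

$$\|b^\circ(D')-b_{LS}\|\le Cr(\log^2n)/n,\qquad \|b^\circ(D')\|\le1,\qquad \tfrac12\le s^\circ(D')\le2,$$

and $n^{-1}\sum x_ix_i^T$, summed over the unreplaced points, has eigenvalues at least $1/2$.

These hold with probability tending to one. A standard Gaussian vector lies within $u$ of an independent proper subspace with probability at most $u$. Taking $u=n^{-4p-5}$ and a union bound gives A2. Now take $u=n^{-p-2}$ for the successive Gaussian columns of a $(p+1)$-square submatrix. This bounds all such determinants below by $n^{-(p+1)(p+2)}$. Since $\max\|z_i\|=O_P(\sqrt{\log n})$, A1 follows.

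For A3, apply the Glivenko–Cantelli theorem for slabs. It places the 0.4 and 0.6 sample quantiles of $|u^Tz_i|$ in a fixed interval $[c,C]$, for all unit vectors $u$. In $D'$, therefore, each point $z$ has outlyingness between $\|z\|/C$ and $\|z\|/c$. The cutoff is then $\log n$, all unreplaced points are retained, and retained new points have norm at most $C\log n$. So $n^{-1}\sum zz^T$ over the retained points is within $Cr(\log^2n)/n$ of $n^{-1}\sum z_iz_i^T$, which tends to the identity. This gives A3.

We also use this notation:

(i) $B=\{\theta:\|b\|\le3,\ 1/4\le|s|\le4\}$.

(ii) Two points of $B$ are *near* if $\|\theta-\theta'\|\le kn^{-5}$. Their values of $b$, and of $|s|$, then differ by at most $k/2$.

(iii) $H=n^Ck^{-(p+1)}$ bounds the number of sets $V(\theta,D)$, $\theta\in B$. Such a bound holds because, by A1, at most $n^2/\eta$ hyperplanes $z_i^T\theta=j\eta$ meet $B$. They cut $\Re^{p+1}$ into at most $C(n^2/\eta)^{p+1}$ faces.

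**Theorem 1**: Let $e^{-n}\le k\le1/n$. Probabilities refer to the sample and the signs.

(a) For all signs, $b^*$ is equivariant and does not depend on the order of the observations. Its breakdown is at least $\frac12-n^{-1/3}-(p+1)/n$ at every sample in which any $p+1$ of the $z_i$ are linearly independent.

(b) With probability tending to one, $\|b^*-b_{LS}\|\le C(\log^4n)/\sqrt{nL}$.

(c) $P(S_m>k)\le Ct+o(1)$, uniformly in $m$ and $k$.

(d) If $m\to\infty$, $L/\log n\to\infty$ and $t\to t_0<\infty$, then

$$\liminf P(S_m\le k)\ge\exp(-4t_0\sqrt{2p+2}).$$

By averaging over the signs, for given $m$ and $k$ some fixed choice of them satisfies (b) and (c) whenever $t\to0$, and some fixed choice satisfies (d). So randomization is not needed for these conclusions.

The proof uses three lemmas. In them $D$ is a fixed sample satisfying A1–A3, and is dropped from the notation. The first two hold for every $k\le1/n$.

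**Lemma 1**: If $\theta\in B$, then $V(\theta)$ has at least $n'=n-4p-2$ elements. If $\theta,\theta'\in B$ are not near, then $V(\theta)\cap V(\theta')$ has at most $7p+3$ elements.

**Proof**: For any $\theta,\theta'\in B$, there cannot be $2p+2$ disjoint pairs $(i,j)$, $i\ne j$, with $|z_i^T\theta-z_j^T\theta'|<\eta$. Otherwise, multiplying by $s$, we would find $y_I$ within $4\eta\sqrt{2p+2}$ of the column space in A2.

Take $\theta'=\theta$. A maximal family of disjoint pairs sharing a cell covers at most $4p+2$ indices. The other indices occupy distinct cells, which proves the first claim.

For each cell common to $V(\theta)$ and $V(\theta')$, choose an index $i$ occupying it under $\theta$ and an index $j$ occupying it under $\theta'$. Each pair with $i\neq j$ meets at most two others, so there are at most $3(2p+1)$ such pairs. If there were $p+1$ pairs with $i=j$, A1 would give $\|\theta-\theta'\|\le n^K\eta\sqrt{p+1}\le kn^{-5}$. ∎

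The next lemma is a form of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Its proof adapts the injection argument of Ta-Shma (2015).

**Lemma 2**: Let $\Theta\subset B$ be nonempty. Let $\pi$ be a function on $\Theta$ that takes finitely many values and does not depend on the signs. For $g\ge0$ put $f=[g/2]+7p+4$ and $w=\sqrt{2n\log(nH)}$. With probability at least

$$\Big(1-\frac1n\Big)\Big(1-\frac{2w+4f+4p+2}{n}\Big)_+^{f}, \tag{2.2}$$

$W-\pi$ has a maximizer $\theta^*$ on $\Theta$ that leads every point of $\Theta$ not near $\theta^*$ by more than $g$.

**Proof**: We may suppose (2.2) is positive. Only finitely many signs are involved. Choose one representative $\theta$ for each value of $(V,\pi)$, and order the representatives. For a sign vector $\sigma$, let $\theta(\sigma)$ be the first representative that maximizes $W-\pi$.

By Hoeffding's inequality, the event $E=\{\max_BW\le w\}$ has probability at least $1-1/n$. For $\sigma\in E$, the set $V(\theta(\sigma))$ has at least $(n'-w)/2$ negative cells and at most $(n+w)/2$ positive cells.

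Form $\sigma'$ by making any $f$ of these negative cells positive. The score of $\theta(\sigma)$ rises by $2f$, and no score rises by more. Hence $\theta(\sigma')=\theta(\sigma)$. By Lemma 1, the score of a point not near $\theta(\sigma)$ rises by at most $2(7p+3)$. The lead over it is now at least $2(f-7p-3)>g$, so $\sigma'$ has the required property.

Each $\sigma\in E$ yields at least $\{(n'-w)/2-f\}^f/f!$ vectors $\sigma'$. Conversely, $\sigma'$ determines $\theta(\sigma)$, and $\sigma$ is recovered by choosing $f$ positive cells of $V(\theta(\sigma))$. So each $\sigma'$ arises at most $\{(n+w)/2+f\}^f/f!$ times. The required probability is therefore at least

$$P(E)\left(\frac{n'-w-2f}{n+w+2f}\right)^f,$$

which is at least (2.2). ∎

Since $L\ge\log n$, we have $w\le C\sqrt{nL}$ and $m^2/n\le t^2$. It follows that

$$\text{if } g\le Cm,\text{ the conclusion of Lemma 2 fails with probability at most } Ct. \tag{2.3}$$

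**Lemma 3**: If $L\le n$, then with probability $1-o(1)$,

$$\max_BW-\max_{N(D)}W\le C(\log n)\sqrt{n/L}.$$

**Proof**: Let $W'(\theta)$ be the sum of the signs of the first $n'$ cells of $V(\theta)$, so that $|W-W'|\le4p+2$. For every $\theta\in B$, $W'(\theta)$ has the same binomial tail $G(u)=P(W'\ge u)$. Put $\alpha=n(kn^{-2})^{p+1}$. Then $\alpha\le k$ and $H\alpha\le n^C$. Let $u$ be the largest possible value of $W'$ with $G(u)\ge\alpha$.

By A1 and A3, $N(D)$ contains a ball $U\subset B$ of radius $n^{-3}$. Let $F$ be the fraction of its volume on which $W'\ge u$, so that $EF=G(u)$.

To bound $EF^2$, take $\theta,\theta'$ independent and uniform on $U$. They are near with probability at most $(kn^{-2})^{p+1}=\alpha/n$. Since $\|z_i\|\ge n^{-K}$, they have a common occupied cell with probability at most $Cn^2\eta n^{3+K}=o(1)$. If they have at most $7p+3$ common cells, conditioning on those signs bounds the probability that both sums reach $u$ by $2^{7p+3}G(u)^2$. Thus

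$$EF^2\le(1+o(1))G(u)^2+G(u)\alpha/n=(1+o(1))(EF)^2 .$$

Hence $\max_UW'\ge u$ with probability $1-o(1)$.

In the other direction, $G(u+2)<\alpha$, and Hoeffding's inequality gives $u\le\sqrt{2n\log(1/\alpha)}$. Also $G\ge1/2$ at whichever of $0,-1$ is a possible value. Between that value and $u+2$, the average slope of $-\log G$ is therefore at least $c\sqrt{L/n}$. Binomial tails are log-concave, so for even $v\ge0$

$$G(u+2+v)\le\alpha\exp(-cv\sqrt{L/n}).$$

For $v$ a large multiple of $(\log n)\sqrt{n/L}$, this is at most $1/(nH)$. A union bound completes the proof. ∎

**Proof of Theorem 1**: (a) The transformations in question act on $\theta$ so as to preserve every $z_i^T\theta$. They carry $N(D)$ to the corresponding set for the transformed sample. Hence they preserve $Q$, and $b^*$ is equivariant. The order of the observations is nowhere used.

Replace at most $n/2-M-p-1$ points. Every $\theta$ allowed in (2.1) then lies in some $N(D'')$ with $\operatorname{dist}(D,D'')\le n/2-p-1$. In $D''$, the medians of $|u^Tz_j|$ for unit $u$ lie between positive bounds depending only on $D$. So the cutoff and the retained points are bounded. At least $p+1$ original points are retained. Hence $b^\circ(D'')$, $s^\circ(D'')$ and the pairs $(b,s)$ in $N(D'')$ are uniformly bounded, and so is $b^*$.

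(b) Fix $D$ satisfying A1–A3, and let $\Theta=\{\theta:d(\theta,D)\le2M\}$. By A3, $\Theta\subset B$. Since $d=0$ on $N(D)$, Lemma 3 shows that, with probability $1-o(1)$, every maximizer of $Q(\cdot,D)$ on $\Theta$ has

$$d(\theta,D)\le r=C(\log^2n)\sqrt{n/L}\le M/2. \tag{2.4}$$

These are then the maximizers in (2.1). By A3, each has $\|b-b_{LS}\|\le Cr(\log^2n)/n+3n^{-2}$. This proves (b).

(c) We may assume $m\le M/2$, since otherwise $t>1$. If $\operatorname{dist}(D,D')\le m$, then for every $\theta\in\Theta$

$$|Q(\theta,D')-Q(\theta,D)|\le(2+1/\log n)m.$$

Apply Lemma 2 with $\pi=d(\cdot,D)/\log n$ and $g=2(2+1/\log n)m$. Suppose that its conclusion and (2.4) both hold.

The points allowed in (2.1) at $D'$ all lie in $\Theta$, and they include $\theta^*$. At $D'$, the point $\theta^*$ still leads every allowed point not near it. So all maximizers at $D'$ are near $\theta^*$, and $b^*(D')$ is within $k/2$ of the coefficient vector of $\theta^*$. This holds for every such $D'$, including $D$ itself. Therefore $S_m\le k$, and (2.3) gives (c).

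(d) Here $f\sim2m$ and $w\sim\sqrt{2(p+1)nL}$, while $w/n\to0$ and $f^2/n\to0$. So (2.2) tends to $\exp(-4t_0\sqrt{2p+2})$. ∎

The estimator $b^*$ is tuned to one value of $k$. Repeating the construction on successively finer cells removes this dependence.

**Theorem 2**: There is an estimator $b^{**}$, depending on random signs but not on $m$ or $k$, with the properties in Theorem 1(a) and with $b^{**}-b_{LS}=o_P(n^{-1/2})$. It satisfies

$$P(S_m>k)\le Ct+o(1)$$

uniformly in $m$ and in $\log^9n\le L\le n$.

**Proof**: Let $L_j=4^j\log^9n$ and $k_j=e^{-L_j}$ for $j=0,\dots,J$, where $J$ is the first index with $L_J\ge3n$. Let $b_0$ be $b^*$ for $k=k_0$, and let $s_0$ be the midrange of $|s|$ over its maximizers.

At stage $j\ge1$, form the score $W_j$ for $k=k_j$, using fresh signs. Put

$$P_j(\theta,D)=\sum_{i=1}^n\min\left\{1,\ \frac{|x_i^T(b-b_{j-1})|+\big||s|-s_{j-1}\big|}{s_{j-1}\sqrt{k_{j-1}}}\right\}.$$

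Maximize $W_j-5[P_j]$, and obtain $b_j,s_j$ from the maximizers as before. If at some stage the maximizers form an empty or unbounded set, stop with the preceding estimate, which at stage 0 is $b^\circ$. Otherwise let $b^{**}=b_J$. Each stage is equivariant and ignores the order of the observations.

The criterion is at least $-n$ at $(b_{j-1},s_{j-1})$. So at any maximizer, more than $3n/5-1$ terms of $P_j$ are less than 1. If at most $n/2$ points have been replaced, $p+1$ of these terms belong to original points. Every maximizer therefore satisfies

$$\|b-b_{j-1}\|+\big||s|-s_{j-1}\big|\le C_D\,s_{j-1}\sqrt{k_{j-1}}, \tag{2.5}$$

where $C_D$ depends only on $D$, and $C_D\le n^C$ under A1. This preserves the breakdown bound. With Theorem 1(b) it also gives $b^{**}-b_{LS}=o_P(n^{-1/2})$. Under A1–A3 it keeps all maximizers in $B$, at every sample within $M/2$ replacements of $D$.

Let $m\le M/2$. Call stage $j$ *stable* if no $m$ replacements move $b_j$ or $s_j$ by more than $k_j$. The proof of Theorem 1 shows that stage 0 is stable, except with probability $Cm\sqrt{L_0/n}+o(1)$.

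Condition on $D$ and the earlier signs, and suppose stage $j-1$ is stable. On $B$, each unreplaced term of $P_j$ changes by at most $C\sqrt{k_{j-1}}\log n\le1/n$. The criterion therefore changes by at most $2m+5(m+2)\le17m$. Lemma 2, with $\Theta=B$ and $g=34m$, shows that stage $j$ is stable except with probability $Cm\sqrt{L_j/n}$.

Take the first $j$ with $L_j\ge3L$, so that $L_j\le12L$. Summing the geometric series, stages $0,\dots,j$ are all stable except with probability $Ct+o(1)$. By (2.5), we then have $S_m\le k_j+n^C\sqrt{k_j}\le k_j^{1/3}\le k$. ∎

## 3. The Lower Bound

We need an isoperimetric inequality for replacements. Inequalities of this type go back to Harper (1966, 1999); compare Bobkov (1997). We give a short proof because the constant matters here.

Let $\Phi$ be the standard normal distribution function. Define $a_1=1$ and $a_n=a_{n-1}\sqrt{1-a_{n-1}^2/4}$. Then $a_n^{-2}=a_{n-1}^{-2}+(4-a_{n-1}^2)^{-1}$, so $a_n\sim2/\sqrt n$. Write $E^m$ for the set of samples within $m$ replacements of a set $E$.

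**Lemma 4**: For $n$ independent observations in a Euclidean space and any analytic set $E$ of samples,

$$\Phi^{-1}(P(E^m))\ge\Phi^{-1}(P(E))+ma_n .$$

**Proof**: It suffices to take $m=1$. We use induction on $n$, the case $n=1$ being trivial.

Put $a=a_{n-1}$ and $\Psi(v)=\Phi(\Phi^{-1}(v)+a)$. This function is increasing and concave. Let $v(z)$ be the probability of the section of $E$ at $z_n=z$, and let $v^*=\sup_zv(z)$. The cases $v^*=0$ and $v^*=1$ are trivial.

The section of $E^1$ at $z$ contains every section of $E$. It also contains the one-step neighbourhood of the section at $z$. Its probability is thus at least $\max\{v^*,\Psi(v(z))\}$.

Write $v^*=\Phi(x+a)$. If $P(E)\le\Phi(x)$, then $P(E^1)\ge v^*\ge\Psi(P(E))$, which suffices. Otherwise, for some $q\in(0,1]$,

$$P(E)=F(x),\qquad\text{where } F(\cdot)=(1-q)\Phi(\cdot)+q\Phi(\cdot+a).$$

On $[0,v^*]$, the function $\max\{v^*,\Psi\}$ lies above the line through the points of the graph of $\Psi$ at $\Phi(x)$ and $v^*$. Averaging over $z$ gives $P(E^1)\ge F(x+a)$.

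Direct differentiation shows that $-(\log F')''\ge1-a^2/4$. We now use the one-dimensional case of the contraction theorem of Caffarelli (2000): if $-(\log F')''\ge\kappa>0$, then $F^{-1}\circ\Phi$ has Lipschitz constant at most $\kappa^{-1/2}$. Hence

$$\Phi^{-1}(F(x+a))-\Phi^{-1}(F(x))\ge a\sqrt{1-a^2/4}=a_n.\qquad∎$$

**Theorem 3**: Let $b$ be regression equivariant. Let $k\ge0$ and $0<h<n^{-1/2}$, and define $x$ by $\Phi(-x)=(h\sqrt n)^p$. Then

$$P(S_m\le k)\le(1+2k/h)^p\exp\left(-ma_nx+\tfrac12m^2a_n^2\right). \tag{3.1}$$

**Proof**: By equivariance, $b-b_{LS}$ is a function of $X$ and the least squares residuals. Given $X$, it is independent of $b_{LS}$. So the conditional density of $b$ is at most $\det(X^TX)^{1/2}$. By Hadamard's inequality, this has expectation at most $n^{p/2}$. Thus $b$ falls in any given cube of side $h$ with probability at most $\Phi(-x)$.

Let $E$ be a Borel subset of $\{S_m\le k\}$ with the same probability. For $u\in\Re^p$ put $E_u=E\cap\{\|b-u\|_\infty\le h/2\}$. Then $P(E_u)\le\Phi(-x)$.

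For real $x'$ and $v\ge0$, a change of variable gives $\Phi(-x'+v)\ge\Phi(-x')e^{vx'-v^2/2}$. Lemma 4 therefore yields

$$P(E_u^m)\ge P(E_u)\exp\left(ma_nx-\tfrac12m^2a_n^2\right).$$

On $E_u^m$ we have $\|b-u\|_\infty\le h/2+k$. Now integrate over $u$. The integral of $P(E_u^m)$ is at most $(h+2k)^p$, and that of $P(E_u)$ is $h^pP(E)$. This proves (3.1). ∎

The bound holds for randomized estimators as well, by conditioning on the randomization.

**Corollary**: Let $m\ge1$ and $0<k\le1/n$ depend on $n$. Let $\Pi_n$ be the supremum of $P(S_m\le k)$ over equivariant estimators.

(a) $\Pi_n\to1$ if and only if $t\to0$.

(b) If $t\to\infty$, then $\Pi_n\to0$.

(c) If $m\to\infty$, $L/\log n\to\infty$ and $t\to t_0\in(0,\infty)$, then

$$e^{-4t_0\sqrt{2p+2}}\le\liminf\Pi_n\le\limsup\Pi_n\le e^{-2t_0\sqrt{2p}}.$$

**Proof**: Take $h=kL$ in (3.1). Then $(1+2k/h)^p\to1$ and $x^2\sim2p\log\{1/(h\sqrt n)\}$. Hence $x^2\ge(1+o(1))pL$ always, and $x^2\sim2pL$ when $L/\log n\to\infty$.

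For bounded $t$ we have $ma_n\to0$. This gives $\Pi_n\le e^{-2t\sqrt p}+o(1)$, and also the upper bound in (c). Since $\Pi_n$ decreases as $m$ grows or $k$ shrinks, (b) and the necessity in (a) follow. The remaining claims are Theorem 1(c) and (d). ∎

## 4. Discussion

Theorems 2 and 3 give the best possible order of Oldford's breakdown function at small $k$. For $\log^9n\le\log(1/k)\le n$, the estimator $b^{**}$ has $\epsilon^*(k)$ of exact order

$$\{n\log(1/k)\}^{-1/2}$$

in probability. No regression equivariant estimator has a larger order.

Oldford also discussed the exact fit property, under which replacements have no effect at all on data lying in a plane, and he asked about other data sets. Putting $k=0$ and letting $h\to0$ in (3.1) gives $P(S_1=0)=0$. So no regression equivariant estimator has this property on a set of Gaussian samples of positive probability, although it can be approached exponentially closely.

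There is no conflict with the mean square bound of Iverson et al. (2026). The sensitivity has been concentrated on a small set of samples, at which two different fits are nearly tied. Their bound has no counterpart for the median of $S_m$, or for any other fixed quantile, when $m^2\log n=o(n)$ and $p$ is fixed.

We do not recommend these estimators for data analysis, and we know no fast way to compute them. They show that a very small value of $S_1$, even with equivariance, efficiency and high breakdown, can be produced without bounding the influence function. The influence function of $b^{**}$, in the sense of its linear expansion, is that of least squares.

The device stops working when $m$ reaches the order $\sqrt n$, as a standard contiguity argument shows. Suppose that $b=n^{-1}\sum\psi(z_i)+o_P(n^{-1/2})$ and $m/\sqrt n\to a\in(0,\infty)$. Then for every $g$ below the essential diameter of $\psi$,

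$$P(S_m\ge gm/n)\to1 .$$

To see this, choose $g'>g$, a unit vector $v$, and sets $E_-,E_+$ of positive probability such that $v^T\psi$ on $E_+$ exceeds $v^T\psi$ on $E_-$ by at least $g'$. Choose $a'<a$ with $g'a'>ga$. Replace each observation in $E_-$, independently with probability $a'/\{\sqrt nP(E_-)\}$, by a draw from the model conditioned on $E_+$. This uses $(a'+o_P(1))\sqrt n$ replacements. The new observations have density $1+O(n^{-1/2})$ relative to the model, so the new sample is contiguous and the expansion still holds. The estimate therefore moves by at least $(g'a'-o_P(1))/\sqrt n$.

A sensitivity curve offered as evidence of resistance should thus be examined at least out to $m$ of order $\sqrt n$.

We have not determined the exact constant in part (c) of the Corollary. Nor have we found the threshold for $k>1/n$, or for $p$ growing with $n$.
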